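# When Can Vehicles Average Their Controllers? A Sharp Convexity Theorem for Federated PID Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) of vehicle controllers averages locally trained proportional-integral-derivative (PID) gains. However, an average of stabilizing gains can be unstable, and the closed-loop loss is not convex in general. This paper identifies when averaging works. It treats linear vehicles of any order, with any input delay and no zeros in the open left half-plane. The loss $J$ is the mean-square speed error under any mixture of white, Gauss–Markov, and step disturbances. Suppose that several gain vectors stabilize a vehicle, and that their proportional gains have nonpositive covariance with either their integral or their derivative gains. Then their average is stabilizing, and $J^{-1/3}$ satisfies Jensen's inequality. The exponent is sharp, and for two controllers the condition is exact. It follows that training a proportional-integral (PI) auto-tuner that is affine in its parameters is a convex problem for every fleet of such vehicles, however heterogeneous. Given exact local evaluations, a federated algorithm comes within a factor $1+\varepsilon$ of the global optimum in $O(\log(1/\varepsilon))$ rounds over unreliable uplinks, without an initial stabilizing controller. For affine tuners with three unrestricted gains, even deciding stabilizability is NP-hard.

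## I. Introduction

A connected and autonomous vehicle (CAV) sees only a small share of the conditions that its controller must handle. Zeng *et al.* [1] therefore proposed that a fleet jointly train the unit that tunes its PID speed controllers. In their dynamic federated proximal (DFP) algorithm, a base station (BS) averages whichever local models reach it in time. Their analysis bounds the one-round decrease of a generic smooth loss. It does not show that the average stabilizes a vehicle or that training reaches the best controller, and they leave stability-oriented design and differing vehicle dynamics as future work. These questions all depend on the shape of the true closed-loop loss.

### A. Motivation and Related Works

The strongest guarantees for federated controller design concern the linear quadratic regulator (LQR) with full state feedback. Building on [2], Wang *et al.* [3] reach a neighborhood of the optimum, and Lee and Matni [4] reach the optimum itself. Both require the agents' dynamics to be close to one another, as does the related result in [5]. Relaxing this requirement is posed as a further direction in [4].

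PID tuning is an output feedback problem, and it is generally treated as nonconvex even for one plant. Existing approaches study domains of attraction [6], solve successive convex restrictions [7], or add random search to escape local minima [8].

More is known about stability alone. For a fixed proportional gain, the stabilizing PID gains form a union of polygons [9]. Rantzer [10] characterized the directions along which segments of polynomials stay stable. For two controllers and no delay, the stability assertions below belong to that theory and are not claimed as new. The closest earlier work is by Henrion and Šebek [11]. They observed that a Bézoutian matrix is affine in the gains of a two-parameter controller, and used it to explain why many planar stability regions are convex. The present proof uses that observation and the classical reduced Hermite criterion [12]. Its new step is an exact representation of the *loss* through the same matrix.

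### B. Contributions and Outcomes

The *main contribution* is a Jensen inequality for feedback loops (Theorem 1). It covers delayed plants without open left half-plane zeros and the disturbance spectra described in Section II. Its hypothesis on the gains is the sign of a covariance, which the BS can check without a vehicle model. In particular, the loss is convex in the ordinary PI gains. Since no plant-dependent change of variables is involved, convexity survives summation over different vehicles. Theorem 2 shows that the exponent and the two-controller condition cannot be improved.

This gives global optimality without a heterogeneity bound. For affine tuners that cannot raise all three gains at once, and with exact local evaluations, Theorem 3 bounds the number of communication rounds. The dynamics enter the bound only through the logarithm of one volume ratio. Theorem 4 shows that the problem becomes NP-hard when the restriction on the tuner is dropped. These results concern single-loop control without an input penalty, so they do not subsume the LQR results above.

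Section II gives the model, Section III studies averaging, and Section IV treats federated training. Section V gives examples and Section VI concludes.

## II. System Model

### A. Longitudinal Controller Model

The transfer function from commanded acceleration to speed is
$$G(s)=e^{-\theta s}\,\frac{b(s)}{a(s)},\qquad \theta\ge 0. \tag{1}$$
Here $a$ and $b\not\equiv0$ are real polynomials, $\deg b<\deg a$, and $a$ has a positive leading coefficient. The vehicle is *admissible* if $b$ has no zero with $\operatorname{Re}s<0$. Its order and its poles are unrestricted. The usual driveline model $g e^{-\theta s}/(s(\tau s+1))$ is admissible.

A gain vector $k=(k_p,k_i,k_d)$ defines the controller $q_k(s)/s$, where $q_k(s)=k_ds^2+k_ps+k_i$. If $\deg a-\deg b=1$, only $k_d=0$ is allowed, so that the loop is strictly proper. The vector $k$ is *stabilizing* if
$$\chi_k(s)=s\,a(s)+e^{-\theta s}b(s)q_k(s) \tag{2}$$
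has no zero in $\mathbb H=\{\operatorname{Re}s\ge0\}$. An input disturbance with spectral density $\Phi(\omega^2)$ then causes the mean-square speed error
$$J(k)=\frac1{2\pi}\int_{-\infty}^{\infty}\Phi(\omega^2)\left|\frac{\omega\, b(\mathrm j\omega)}{\chi_k(\mathrm j\omega)}\right|^2d\omega . \tag{3}$$
Set $J(k)=\infty$ if $k$ is not stabilizing. The spectrum is *admissible* if it is a Stieltjes function, that is,
$$\Phi(x)=\gamma+\int_{[0,\infty)}\frac{d\mu(\alpha)}{x+\alpha^2},\qquad \gamma\ge0,\quad \mu\ge0,\quad 0<\Phi(1)<\infty . \tag{4}$$
Since $x\Phi(x)\le\Phi(1)(1+x)$, the loss is finite at stabilizing gains.

Write $J_{\rm w}$ for the loss under white noise, $\Phi=1$. Write $J_\alpha$ for the loss under $\Phi=1/(x+\alpha^2)$. For $\alpha>0$ this is Gauss–Markov noise, while $J_0$ is the integral squared error after a step in road grade.

The class also covers some tracking problems. For the usual driveline model, following a target acceleration with spectrum $1/(x+\alpha^2)$ gives $\Phi=g^{-2}(1+\tau^2x)/(x+\alpha^2)$. This is admissible when $\alpha\tau\le1$, that is, when the target acceleration varies no faster than the driveline responds.

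### B. FL Model

There are $N$ CAVs, and CAV $n$ has a finite nonempty set $\Xi_n$ of driving scenarios. Every pair $(n,\xi)$ has its own admissible dynamics and spectrum, with loss $J_{n,\xi}$. No similarity between them is assumed. During scenario $\xi$, the auto-tuner holds the gains at
$$k_\xi(w)=k_\xi^0+H_\xi w,\qquad w\in\mathbb R^d. \tag{5}$$
This covers a single shared controller, a gain schedule, and a neural network whose linear output layer is trained. With data weights absorbed into the spectra, the fleet minimizes
$$f(w)=\sum_{n=1}^Nf_n(w),\qquad f_n(w)=\sum_{\xi\in\Xi_n}J_{n,\xi}(k_\xi(w)). \tag{6}$$
The set $\mathcal S_n=\{f_n<\infty\}$ is open, and $f_n$ is smooth on it.

The tuner is *unordered* if no vector $H_\xi w$ has three positive entries. Examples are PI tuners, PID tuners that hold any one gain at a preset value in each scenario, and PID tuners that hold a positively weighted sum of the gains fixed.

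### C. Communication Model

As in [1], the downlink is reliable, while uplink packets are lost through fading and mobility. Conditionally on the past, a packet sent by CAV $n$ in round $t$ arrives with probability $p_{n,t}\ge p_{\min}>0$. These probabilities may be unknown and time-varying, and packet losses may be correlated across CAVs.

## III. Federated Averaging of PID Controllers

### A. Stability and Loss of the Averaged Controller

Let $k^{(1)},\dots,k^{(L)}$ have positive weights $\lambda_n$ that sum to one. Put $\bar k=\sum_n\lambda_nk^{(n)}$ and
$$c_{pd}=\sum_n\lambda_n(k_p^{(n)}-\bar k_p)(k_d^{(n)}-\bar k_d),\qquad c_{pi}=\sum_n\lambda_n(k_p^{(n)}-\bar k_p)(k_i^{(n)}-\bar k_i).$$

**Theorem 1.** *Let each of $k^{(1)},\dots,k^{(L)}$ stabilize a given admissible vehicle.*

*(a) If $c_{pd}\le0$ or $c_{pi}\le0$, then $\bar k$ stabilizes the vehicle, and for every admissible spectrum*
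$$J(\bar k)^{-1/3}\ \ge\ \sum_n\lambda_n\,J(k^{(n)})^{-1/3}. \tag{7}$$

*(b) For covariances of any sign, let $\Gamma=\sum_n\lambda_n/J_{\rm w}(k^{(n)})-2c_{pd}$. If $\Gamma>0$, then $\bar k$ is stabilizing and $J_{\rm w}(\bar k)\le1/\Gamma$.*

*Proof:* See Appendix A. ∎

For PI controllers $c_{pd}=0$, so part (a) always applies. By (7), the loss of the average is then at most the weighted geometric mean of the individual losses. Part (b) covers general PID gains. Since $2c_{pd}$ is at most the sum of the variances of $k_p$ and $k_d$, it gives an explicit tolerance for the spread of local models, which is what the proximal term in DFP is meant to limit.

It is useful to have (7) in a linear form. By Hölder's inequality, it is equivalent to
$$J(\bar k)\le\sum_n\lambda_nu_n^4\,J(k^{(n)})\quad\text{for all }u_n>0\text{ with }\sum_n\lambda_nu_n=1, \tag{8}$$
because the right side is minimized at $u_n\propto J(k^{(n)})^{-1/3}$. Hence the inequality is preserved under sums, integrals, and limits of losses.

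**Corollary 1.** *For an unordered tuner, every $\mathcal S_n$ is convex and $f_n^{-1/3}$ is concave on it. The function $f^{-1/3}$ is concave on $\bigcap_n\mathcal S_n$. In particular, $f$ is convex and all its stationary points are global minimizers.*

*Proof:* Take $L=2$ and $\delta=k^{(2)}-k^{(1)}$. Then $c_{pd}=\lambda_1\lambda_2\delta_p\delta_d$ and $c_{pi}=\lambda_1\lambda_2\delta_p\delta_i$. Both are positive only if $\delta$ or $-\delta$ has three positive entries, which an unordered tuner excludes. Apply Theorem 1(a) in each scenario and add the inequalities (8). Taking $u_n=1$ gives convexity. ∎

Thus, with an unordered tuner, a DFP aggregate stabilizes every vehicle that all the received local models stabilize, whichever packets are lost. Moreover, by Helly's theorem, a fleet of any size can meet individual targets for the losses $f_n$ whenever every group of at most $d+1$ CAVs can. For a shared PI controller, it suffices to check triples.

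The inequality also holds for the sampled control law of [1]. With the sampling period as the time unit, that law is
$$C(z)=K_p+K_i\frac{z}{z-1}+K_d\frac{z-1}{z}.$$

**Corollary 2.** *Let $G(z)=b(z)/a(z)$ be real and strictly proper, where $b$ has no zeros in $|z|<1$. Let $J$ be the mean-square error under an input disturbance with spectrum $|z-\rho|^{-2}$ on the unit circle, where $0\le\rho\le1$. Then Theorem 1(a) holds with the covariances computed from*
$$k=(K_p+K_i,\ \ K_i/2,\ \ K_p+K_i/2+2K_d). \tag{9}$$
*If all the controllers have $K_d=0$, no covariance condition is needed.*

*Proof:* See Appendix B. ∎

The vehicle in [1] is $G=1/(z-1)$. For it, $\rho=0$ gives the total squared error after a step in target speed.

### B. Sharpness of the Result

Two gain vectors fail the hypothesis of Theorem 1(a) exactly when one exceeds the other in all three gains. In that case, no averaging weight is safe for all vehicles.

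**Theorem 2.** *(a) Suppose that $k_i^{(1)}>0$ and that $\delta=k^{(2)}-k^{(1)}$ has three positive entries. For every $t_0\in(0,1)$, some admissible second-order vehicle, possibly unstable in open loop, is stabilized by $k^{(1)}$ and $k^{(2)}$ but not by $k^{(1)}+t_0\delta$.*

*(b) The number $1/3$ in (7) cannot be replaced by a larger one.*

*Proof:* (a) Put $\kappa=k_i^{(1)}/\delta_i$ and take $G=1/(a_2s^2+a_1s+a_0)$ with
$$a_2=4(t_0+\kappa)\frac{\delta_p\delta_d}{\delta_i},\qquad a_1=(t_0+2\kappa)\delta_d-k_d^{(1)},\qquad a_0=(t_0+2\kappa)\delta_p-k_p^{(1)}.$$
At $k=k^{(1)}+t\delta$ with $t\in[0,1]$, the cubic $\chi_k$ has positive coefficients. By Routh's test, it is stable exactly when
$$(a_1+k_d)(a_0+k_p)-a_2k_i=\delta_p\delta_d\,(t-t_0)^2$$
is positive.

(b) For $G=1/s^2$ and $\Phi=1/(x+1)$, the integral (3) equals
$$J(k)=\frac{1+k_d}{2(k_pk_d-k_i)(1+k_p+k_i+k_d)}.$$
For $R>1$ and $t\in[1,2]$, the gains $k(t)=(tR,1/R,t/R)$ are stabilizing, and $c_{pi}=0$ along this segment. As $R\to\infty$, we have $2RJ(k(t))\to t^{-3}$. Inequality (7) with exponent $\nu$ would therefore make $t^{3\nu}$ concave, which fails for $\nu>1/3$. ∎

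## IV. Globally Optimal Federated Controller Design

### A. Proposed Algorithm

Corollary 1 allows the BS to use the classical ellipsoid method [13]. Let $d\ge2$, and let the search region $\mathcal W\subset\mathbb R^d$ be a closed ball of radius $R_0$. Each CAV is assumed to evaluate candidates exactly and offline, using its own model, which it never transmits.

**Algorithm 1.** Start with the ellipsoid $\mathcal E=\mathcal W$ and repeat the following stage.

1. Let $w$ be the center of $\mathcal E$. If $w\notin\mathcal W$, choose $g\ne0$ with $g^\top(w'-w)\le0$ for all $w'\in\mathcal W$, and go to step 4.
2. Broadcast $w$. If $w\in\mathcal S_n$, CAV $n$ replies with $f_n(w)$ and $\nabla f_n(w)$. Otherwise it replies with a vector $g_n\neq0$ such that $g_n^\top(w'-w)\le0$ for all $w'\in\mathcal S_n$. Each CAV repeats its reply until it arrives.
3. If some $g_n$ was sent, set $g=g_n$. Otherwise set $g=\nabla f(w)$, deploy $w$ if it has the smallest loss so far, and stop if $g=0$.
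4. Replace $\mathcal E$ by the smallest ellipsoid containing $\{w'\in\mathcal E:g^\top(w'-w)\le0\}$.

The vectors $g_n$ exist because $\mathcal S_n$ is convex. A reply contains $O(d)$ numbers.

### B. Convergence of the Proposed Algorithm

**Theorem 3.** *In the model of Section II, let the tuner be unordered and let $\mathcal S=\mathcal W\cap\bigcap_n\mathcal S_n$ be nonempty. For $\varepsilon,\zeta\in(0,1)$, put*
$$V=\frac{\operatorname{vol}\mathcal W}{\operatorname{vol}\mathcal S},\qquad M=\Big\lceil2(d+1)\Big(\ln V+d\ln\frac6\varepsilon\Big)\Big\rceil .$$
*Every parameter deployed by Algorithm 1 stabilizes every CAV in all of its scenarios. With probability at least $1-\zeta$, within*
$$\frac{M(\ln N+3)+2\ln(1/\zeta)}{p_{\min}} \tag{10}$$
*rounds the algorithm deploys a parameter $\hat w$ with $f(\hat w)\le(1+\varepsilon)\inf_{\mathcal W}f$.*

*Proof:* See Appendix C. ∎

The bound contains no smoothness constant, condition number, or heterogeneity parameter. Convexity alone would not give this, since $f$ is typically unbounded on $\mathcal S$. The universal exponent in (7) supplies the missing control.

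### C. Tuners with Three Free Gains

One additional scalar can be handled by a grid. Suppose that all vehicles have $\deg a-\deg b\ge2$. Add a common offset $c\in[0,\bar c]$ to the derivative gains of an unordered tuner, and write $f(w,c)$ for the fleet loss. The case $w=(k_p,k_i)$, $c=k_d$ is the full shared PID problem.

**Corollary 3.** *Fix $\varrho>0$. Run Algorithm 1 in parallel for all multiples $c\in[0,\bar c]$ of $\varepsilon\varrho/6$, sending the replies together in one packet. With probability at least $1-\zeta$, within the rounds (10) with $V=(2R_0/\varrho)^d$, the best loss found is at most $(1+\varepsilon)^2f(w^\circ,c^\circ)$. Here $(w^\circ,c^\circ)$ is any pair whose closed $\varrho$-ball lies in $\mathcal W\times[0,\bar c]$ and stabilizes the fleet.*

*Proof:* Some grid value $c$ lies in $[c^\circ,c^\circ+\varepsilon\varrho/6]$. By Corollary 1, $f(w^\circ,\cdot)^{-1/3}$ is positive and concave on $[c^\circ,c^\circ+\varrho]$. Therefore
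$$f(w^\circ,c)\le(1-\varepsilon/6)^{-3}f(w^\circ,c^\circ)\le(1+\varepsilon)f(w^\circ,c^\circ).$$
The feasible set for this $c$ contains a ball of radius $\varrho/2$. Apply Theorem 3 to it. ∎

In contrast, letting all three gains vary freely across scenarios is intractable.

**Theorem 4.** *For general tuners (5) with rational data, it is NP-hard to decide whether some $w$ stabilizes all scenarios. This holds even if every scenario has $G=1/(s(s/2+1))$.*

*Proof:* For this vehicle, $k$ is stabilizing exactly when
$$k_p>0,\qquad 0<k_i<2(1+k_d)k_p. \tag{11}$$
Given a 3-SAT formula, represent its literals by $\ell=w_j$ and $\ell=1-w_j$.

For each such $\ell$, create a scenario with gains $(1+2\ell,\,1+16\ell,\,2\ell)$. It is stable at $\ell\in\{0,1\}$. Its stability forces $8\ell^2-8\ell+1>0$, so $\ell<0.15$ or $\ell>0.85$.

For each clause, create a scenario with gains $(2,\ \ell_1+\ell_2+\ell_3-\tfrac12,\ 0)$. It is stable exactly when $\tfrac12<\ell_1+\ell_2+\ell_3<\tfrac92$.

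A satisfying assignment stabilizes all scenarios. Conversely, a stabilizing $w$ has a literal above $0.85$ in every clause, so thresholding $w$ at $1/2$ satisfies the formula. ∎

## V. Analytical Examples

Three exact examples show the role of the hypotheses.

*Averaging can destabilize an ordinary vehicle.* By (11), the gains $(1,1,0)$ and $(3,17,2)$ both stabilize a vehicle with a driveline lag of $0.5$ s. Their average $(2,9,1)$ does not. For this vehicle $1/J_{\rm w}=2(1+k_d)k_p-k_i$, so Theorem 1(b) holds with equality.

*The condition on zeros cannot be dropped.* For $G=(s+1)/s^2$, positive PI gains are stabilizing exactly when $k_p(k_p+k_i)>k_i$. The pairs $(k_p,k_i)=(1/4,1/16)$ and $(3/4,2)$ satisfy this, but their midpoint does not.

*The condition on spectra cannot be dropped.* For $G=1/(s(s+1))$, a jump in target speed corresponds to the inadmissible spectrum $\Phi=1+x$. The PI loss is then $(k_p+1)/(2(k_p-k_i))$, which is not convex.

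## VI. Conclusions

For delayed linear vehicles without open left half-plane zeros, and for Stieltjes disturbance spectra, the PID loss can fail to be convex only along directions that move all three gains the same way. Affine tuners that avoid these directions can be averaged safely, and they can be trained to global optimality on any such fleet that they can stabilize. Training of hidden layers, gain switching within a scenario, input penalties, and noisy evaluations are not covered here.

## Appendix

### A. Proof of Theorem 1

A polynomial is *Hurwitz* if it has no zero in $\mathbb H$. The core of the proof is the following statement, in which $A$ need not vanish at the origin.

**Lemma 1.** *Let $A$ and $b\not\equiv0$ be real polynomials, where $b$ has no zero with $\operatorname{Re}s<0$. Put $\chi_k=A+bq_k$ and define $J$ by (3). Suppose that all $\chi_{k^{(n)}}$ are Hurwitz, with the same degree $D$ and positive coefficients. If $\deg b\le D-2$, both parts of Theorem 1 hold. If $\deg b=D-1$, part (a) holds for the losses $J_\alpha$, $\alpha\ge0$.*

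Note that $\chi_{\bar k}=\sum_n\lambda_n\chi_{k^{(n)}}$ also has degree $D$ and positive coefficients.

By monotone convergence, $J_0=\lim_{\alpha\downarrow0}J_\alpha$ and $J_{\rm w}=\lim_{\alpha\to\infty}\alpha^2J_\alpha$. Also $J=\gamma J_{\rm w}+\int J_\alpha\,d\mu$. In view of (8), it suffices to prove (7) for $J_\alpha$ with $\alpha>0$.

Steps 1–4 treat the *regular case*, in which $\deg b=D-2$ and all zeros of $b$ have positive real part. Step 5 removes this restriction and adds the delay.

**Step 1: A matrix that is almost affine in the gains.** Replacing $(b,k)$ by $(-b,-k)$ changes neither the losses nor the covariances, so assume $b(0)>0$. Then $b(-s)$ is Hurwitz with positive coefficients. Let $r=D-1$, and define polynomials $P_k$, $E_k$, $O_k$, and $\beta$ by
$$P_k(s)=\chi_k(s)b(-s)=E_k(-s^2)+sO_k(-s^2),\qquad b(s)b(-s)=\beta(-s^2).$$
Then
$$E_k(x)=E_0(x)+(k_i-k_dx)\beta(x),\qquad O_k(x)=O_0(x)+k_p\beta(x). \tag{12}$$

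From now on, $k$ is one of the $k^{(n)}$ or $\bar k$. The polynomial $P_k$ has degree $2r$ and positive coefficients, and it is Hurwitz exactly when $\chi_k$ is. Moreover, $\deg E_k=r$, $\deg O_k=\deg\beta=r-1$, and $O_k(t)>0$ for $t\le0$.

Identify polynomials of degree less than $r$ with their coefficient vectors, and let $v(x)=(1,x,\dots,x^{r-1})^\top$. Define the real symmetric Bézoutian matrix $B_k$ by
$$v(x)^\top B_k\,v(y)=\frac{O_k(x)E_k(y)-E_k(x)O_k(y)}{x-y}.$$
By (12), the part of the right side that is quadratic in $k$ is
$$k_p\,\beta(x)\beta(y)\,\frac{(k_i-k_dy)-(k_i-k_dx)}{x-y}=k_pk_d\,\beta(x)\beta(y).$$
All other terms are affine in $k$. Therefore
$$B_{\bar k}=\sum_n\lambda_nB_{k^{(n)}}-c_{pd}\,\beta\beta^\top. \tag{13}$$

**Step 2: $P_k$ is Hurwitz if and only if $B_k\succ0$.** This is the reduced Hermite criterion [12]. The proof is included because it yields a formula needed below. The subscript $k$ is dropped.

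Suppose that $P$ is Hurwitz. By the Hermite–Biehler theorem [14], the zeros $y_l$ of $E$ and $x_l$ of $O$ are real and satisfy
$$0<y_1<x_1<y_2<\dots<x_{r-1}<y_r.$$
Both $O'(x_l)$ and $E(x_l)$ have sign $(-1)^l$. Hence
$$\Delta_l:=v(x_l)^\top Bv(x_l)=O'(x_l)E(x_l)>0 .$$
Distinct vectors $v(x_l)$ are $B$-orthogonal, by the definition of $B$.

Let $e$ be the last coordinate vector, and let $E_{\rm top}$ be the leading coefficient of $E$. Comparing the highest powers of $x$ gives $e^\top Bv(y)=-E_{\rm top}O(y)$. So $e$ is $B$-orthogonal to every $v(x_l)$, and $\Delta_\infty:=e^\top Be$ is the product of the two highest coefficients of $P$, which is positive. The vectors $v(x_l)$ and $e$ form a basis. Thus $B\succ0$, and every polynomial $h$ of degree less than $r$ satisfies
$$h^\top B^{-1}h=\sum_{l=1}^{r-1}\frac{h(x_l)^2}{\Delta_l}+\frac{(e^\top h)^2}{\Delta_\infty}. \tag{14}$$

Conversely, suppose that $B\succ0$ and $P(s)=0$ for some $s\in\mathbb H$. The coefficients of $P$ are positive, so $s$ is not real. Put $x=-s^2$, so that $E(x)=-sO(x)$. If $\operatorname{Re}s=0$, then $x$ is real and $E(x)=O(x)=0$, which gives $v(x)^\top Bv(x)=0$. If $\operatorname{Re}s>0$, then
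$$v(x)^\top B\,\overline{v(x)}=-\frac{|O(x)|^2}{2\operatorname{Re}s}\le0 .$$
Both cases contradict $B\succ0$.

**Step 3: A representation of the loss.** Let $P$ be Hurwitz, let $\alpha>0$, and define
$$F(s)=\frac{s\,\beta(-s^2)^2}{(\alpha^2-s^2)\,O(-s^2)\,P(s)}.$$
Since $P(s)-P(-s)=2sO(-s^2)$,
$$\frac{F(s)+F(-s)}2=\frac{-s^2\beta(-s^2)^2}{(\alpha^2-s^2)P(s)P(-s)} .$$
At $s=\mathrm j\omega$ this is the integrand of $J_\alpha$. Hence $J_\alpha$ is the principal value of $\frac1{2\pi \mathrm j}\int_{-\mathrm j\infty}^{\mathrm j\infty}F(s)\,ds$.

The function $F$ decays like $|s|^{-3}$. Its only possible poles in $\mathbb H$ are simple, at $\alpha$ and at $\pm\mathrm j\sqrt{x_l}$. The respective residues are
$$-\frac{\beta(-\alpha^2)^2}{2O(-\alpha^2)P(\alpha)}\qquad\text{and}\qquad-\frac{\beta(x_l)^2}{2(x_l+\alpha^2)\Delta_l}.$$
Close the contour clockwise in $\mathbb H$, counting each pole on the axis with weight one half. This gives
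$$J_\alpha=\frac12\sum_{l=1}^{r-1}\frac{\beta(x_l)^2}{(x_l+\alpha^2)\Delta_l}+\frac{\beta(-\alpha^2)^2}{2O(-\alpha^2)P(\alpha)}. \tag{15}$$
Multiply by $\alpha^2$ and let $\alpha\to\infty$. The last term tends to $(e^\top\beta)^2/(2\Delta_\infty)$, so (14) yields
$$J_{\rm w}(k)=\tfrac12\,\beta^\top B_k^{-1}\beta . \tag{16}$$

The nodes $x_l$ in (15) move with the gains. To eliminate them, define for $t<0$ the polynomial
$$h_t(x)=\frac{\beta(x)O_k(t)-\beta(t)O_k(x)}{x-t}.$$
By (12), the terms containing $k_p$ cancel, so *$h_t$ does not depend on $k$*. Also $e^\top h_t=0$ and $h_t(x_l)=\beta(x_l)O_k(t)/(x_l-t)$. Formula (14) therefore gives
$$\frac{h_t^\top B_k^{-1}h_t}{O_k(t)^2}=\sum_{l=1}^{r-1}\frac{\beta(x_l)^2}{(x_l-t)^2\Delta_l}.$$
Integrating over $t<-\alpha^2$ produces the sum in (15). Thus
$$J_\alpha(k)=\frac12\int_{-\infty}^{-\alpha^2}\frac{h_t^\top B_k^{-1}h_t}{O_k(t)^2}\,dt+\frac{\beta(-\alpha^2)^2}{2\,O_k(-\alpha^2)\,P_k(\alpha)}. \tag{17}$$

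**Step 4: The inequalities in the regular case.** For $B\succ0$ and $h\ne0$, the Cauchy–Schwarz inequality gives
$$\frac1{h^\top B^{-1}h}=\max\{\sigma:\ B\succeq\sigma hh^\top\}. \tag{18}$$

*Part (a) when $c_{pd}\le0$.* By (13), $B_{\bar k}\succeq\sum_n\lambda_nB_{k^{(n)}}\succ0$. So $\bar k$ is stabilizing by Step 2.

Consider positive functions $\psi$ with $\psi(\bar k)\ge\sum_n\lambda_n\psi(k^{(n)})$. Positive constants and the affine functions $O_k(t)$ and $P_k(\alpha)$ have this property. By (18), so does $1/(h_t^\top B_k^{-1}h_t)$ when $h_t\neq0$. For any three such functions, Hölder's inequality gives
$$(\psi_1\psi_2\psi_3)(\bar k)^{1/3}\ge\sum_n\lambda_n(\psi_1\psi_2\psi_3)(k^{(n)})^{1/3}.$$
For each $t$, the integrand in (17) either vanishes for all $k$ or has the form $1/(\psi_1\psi_2\psi_3)$. The same is true of the last term in (17). Each of them therefore satisfies (8), and so does $J_\alpha$.

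*Part (a) when $c_{pi}\le0$.* Reverse the coefficients:
$$s^D\chi_k(1/s)=s^DA(1/s)+\tilde b(s)\,(k_is^2+k_ps+k_d),\qquad \tilde b(s)=s^{D-2}b(1/s).$$
This is again a regular family, with $k_i$ and $k_d$ exchanged. Reversal preserves the Hurwitz property. Substituting $\omega\mapsto1/\omega$ in (3) shows that $J_\alpha=\alpha^{-2}\tilde J_{1/\alpha}$, where $\tilde J$ is the loss of the reversed family. The previous case now applies.

*Part (b).* Let $\bar B=\sum_n\lambda_nB_{k^{(n)}}$ and $\sigma=\sum_n\lambda_n/(2J_{\rm w}(k^{(n)}))$. By (16) and (18), $\bar B\succeq\sigma\beta\beta^\top$. The hypothesis says that $\sigma-c_{pd}=\Gamma/2>0$. Hence (13) gives
$$B_{\bar k}\succeq\Big(1-\frac{\max(c_{pd},0)}{\sigma}\Big)\bar B\succ0,\qquad B_{\bar k}\succeq\frac\Gamma2\,\beta\beta^\top .$$
The first relation proves stability. The second, with (16) and (18), proves $J_{\rm w}(\bar k)\le1/\Gamma$.

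**Step 5: General numerators and delay.** Write the family of interest as $\chi_k=A+\hat bq_k$. In Lemma 1, $\hat b=b$. In Theorem 1, $A=sa$ and $\hat b=e^{-\theta s}b$. Each $\chi_{k^{(n)}}$ is zero-free on $[0,\infty)$ and positive for large real $s$. Hence $\chi_{k^{(n)}}(0)>0$, and so $\chi_{\bar k}(0)>0$.

Consider approximations $\chi_k^m=A_m+b_mq_k$. Assume that $A_m$ and $b_m$ are holomorphic near $\mathbb H$ and converge to $A$ and $\hat b$ uniformly on compact subsets of $\mathbb H$. Assume also that there are constants $C$, $R$ and $\nu\in\{1,2\}$ such that, for all $n$ and all large $m$,
$$\chi^m_{k^{(n)}}(s)\ne0\quad\text{and}\quad\big|b_m(s)/\chi^m_{k^{(n)}}(s)\big|\le C|s|^{-\nu}\qquad(s\in\mathbb H,\ |s|\ge R). \tag{19}$$
Then every $k^{(n)}$ stabilizes the approximations for large $m$. By dominated convergence, their losses $J_\alpha(k^{(n)})$ converge to those of the limit. If $\nu=2$, the same holds for $J_{\rm w}(k^{(n)})$.

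Suppose that the assertion in question holds for the approximations. Then $\chi^m_{\bar k}$ is zero-free in $\mathbb H$ for large $m$. By Hurwitz's theorem on limits of zero-free holomorphic functions, $\chi_{\bar k}$ has no zero with $\operatorname{Re}s>0$. By Fatou's lemma, the integral (3) at $\bar k$ obeys the asserted bound, and in particular it is finite. A zero $\mathrm j\omega_0\ne0$ of $\chi_{\bar k}$ would therefore have to be a zero of $\hat b$. It would then be a zero of $\chi_{k^{(1)}}$, which is impossible. So $\bar k$ is stabilizing, and the assertion passes to the limit.

This argument is applied three times.

1. *The case $\deg b\le D-2$.* Take $A_m=A$ and $b_m(s)=b(s-1/m)(1-s/m)^{D-2-\deg b}$. These families are regular for large $m$. Their coefficients converge, so (19) holds with $\nu=2$.

2. *The case $\deg b=D-1$.* Take $A_m=A+s^{D+1}/m$ and $b_m=b$, which falls under case 1. For large $|s|$ in $\mathbb H$, uniformly in $m$, the real part of $\chi^m_{k^{(n)}}(s)/s^D$ is at least half the leading coefficient of $\chi_{k^{(n)}}$. So (19) holds with $\nu=1$. This completes the proof of Lemma 1.

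3. *The vehicle (1).* Take $A_m=sa$ and $b_m=(1+\theta s/m)^{-m}b$. On $\mathbb H$ we have $|b_m|\le|b|$. Also $\deg(bq_{k^{(n)}})\le\deg a$. Hence $|\chi^m_{k^{(n)}}|\ge|sa|/2$ for large $|s|$, and (19) holds with $\nu=2$. Multiplying $\chi_k^m$ by $(1+\theta s/m)^m$ gives a polynomial family with numerator $b$, the same zeros in $\mathbb H$, and the same losses. Case 1 applies to this family.

This proves Theorem 1. ∎

### B. Proof of Corollary 2

Let $a$ be monic of degree $m$. The closed-loop polynomial is
$$\pi(z)=z(z-1)a(z)+b(z)\big[K_pz(z-1)+K_iz^2+K_d(z-1)^2\big].$$
Put $z=(1+s)/(1-s)$, $\hat a=(1-s)^ma(z)$, and $\hat b=(1-s)^mb(z)$. With $k$ as in (9),
$$\chi_k(s):=\tfrac12(1-s)^{m+2}\pi(z)=s(1+s)\hat a+\hat b\,q_k .$$
The polynomial $\hat b$ has degree at most $m$ and no zero with $\operatorname{Re}s<0$. All zeros of $\pi$ lie in $|z|<1$ exactly when $\chi_k$ is Hurwitz of degree $m+2$. Its coefficients are then positive, because $\chi_k(1)>0$.

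The transfer function from disturbance to error is $s(1+s)\hat b/\chi_k$. On the unit circle, arc length is $2\,d\omega/(1+\omega^2)$, and
$$|z-\rho|^{-2}=\frac{1+\omega^2}{(1+\rho)^2(\omega^2+\alpha^2)},\qquad \alpha=\frac{1-\rho}{1+\rho}\in[0,1].$$
So the loss is a constant multiple of (3) with $\Phi=1+(1-\alpha^2)/(x+\alpha^2)$. This spectrum is admissible, and Lemma 1 applies.

If $K_d=0$, the factor $1+s$ cancels. This leaves the polynomial $s\hat a+\hat b\,((K_p+K_i/2)s+K_i/2)$, of degree $m+1$, and the loss is a constant multiple of its $J_\alpha$. For this family $c_{pd}=0$, so Lemma 1 applies again. ∎

### C. Proof of Theorem 3

A parameter is deployed only after every CAV has reported a finite loss, which proves the stability claim. If the algorithm stops, Corollary 1 shows that it has found a global minimizer. Assume that it does not stop.

The set $\mathcal S$ is a nonempty intersection of a ball with an open set, so $V<\infty$. Fix $w^\circ\in\mathcal S$, and put $\eta=\varepsilon/6$ and $\mathcal S'=(1-\eta)w^\circ+\eta\mathcal S\subset\mathcal S$. Since $f^{-1/3}$ is positive and concave on $\mathcal S$,
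$$f(w')\le(1-\eta)^{-3}f(w^\circ)\le(1+\varepsilon)f(w^\circ)\qquad\text{for all }w'\in\mathcal S'.$$

Each stage multiplies the volume of $\mathcal E$ by less than $e^{-1/(2(d+1))}$ [13]. After $M$ stages, $\operatorname{vol}\mathcal E<\eta^d\operatorname{vol}\mathcal S=\operatorname{vol}\mathcal S'$. Some stage has therefore cut off a point $w'\in\mathcal S'$. Separating vectors never cut off points of $\mathcal S$. So this stage had a center $w\in\mathcal S$ with $\nabla f(w)^\top(w'-w)>0$, and convexity gives $f(w)<f(w')$. Hence the parameter deployed after $M$ stages satisfies $f(\hat w)\le(1+\varepsilon)f(w^\circ)$. Taking the infimum over $w^\circ$ gives the claimed accuracy.

It remains to count rounds. Let $T_j$ be the duration of stage $j$. Conditionally on the past, a union bound gives $\mathbb P(T_j>t)\le Ne^{-p_{\min}t}$ for integers $t\ge0$. Thus $X_j=p_{\min}(T_j-1)-\ln N$ satisfies $\mathbb P(X_j>x)\le e^{-x}$ for $x\ge0$, and the conditional mean of $e^{X_j/2}$ is at most $2$. By Markov's inequality, with probability at least $1-\zeta$,
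$$\sum_{j=1}^MX_j\le2M\ln2+2\ln(1/\zeta).$$
Since $p_{\min}+2\ln2<3$, the total $\sum_jT_j$ is then at most (10). ∎

## References

[1] T. Zeng, O. Semiari, M. Chen, W. Saad, and M. Bennis, "Federated learning on the road: Autonomous controller design for connected and autonomous vehicles," arXiv:2102.03401, 2021.

[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. ICML*, 2018.

[3] H. Wang, L. F. Toso, A. Mitra, and J. Anderson, "Model-free learning with heterogeneous dynamical systems: A federated LQR approach," arXiv:2308.11743, 2023.

[4] J. Lee and N. Matni, "Globally convergent federated LQR for heterogeneous dynamics," arXiv:2612.31165, 2026.

[5] T. Fujinami, B. D. Lee, A. Tsiamis, N. Matni, and G. J. Pappas, "Policy gradient over history-dependent policy classes for LQR with domain randomization," arXiv:2609.16300, 2026.

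[6] A. S. Bazanella, M. Gevers, L. Mišković, and B. D. O. Anderson, "Iterative minimization of $H_2$ control performance criteria," *Automatica*, vol. 44, 2008.

[7] M. Hast, K. J. Åström, B. Bernhardsson, and S. Boyd, "PID design by convex-concave optimization," in *Proc. European Control Conference*, 2013.

[8] J. Zhu, C. Zhao, and L. Guo, "Towards guaranteed optimal PID tuning for uncertain nonlinear systems," arXiv:2606.04787, 2026.

[9] A. Datta, M.-T. Ho, and S. P. Bhattacharyya, *Structure and Synthesis of PID Controllers*. Springer, 2000.

[10] A. Rantzer, "Stability conditions for polytopes of polynomials," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[11] D. Henrion and M. Šebek, "Plane geometry and convexity of polynomial stability regions," arXiv:0801.2499, 2008.

[12] B. D. O. Anderson, "The reduced Hermite criterion with application to proof of the Liénard–Chipart criterion," *IEEE Trans. Autom. Control*, vol. 17, 1972.

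[13] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988, ch. 3.

[14] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959, ch. XV.
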